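\documentclass[10pt]{llncs}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\E}{\mathbb{E}}
\newcommand{\LCL}{\mathrm{LCL}}

\title{The Maximum Matrix Contraction problem on random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
In the {\it Maximum Matrix Contraction problem} of Watel and Poirion, consecutive lines and columns of a binary matrix are merged, without superposing two ones, so as to create as many neighbor pairs of ones as possible. The problem is NP-hard, yet simple heuristics do well in experiments. We analyze the model of those experiments: a $p\times p$ matrix whose entries are independently equal to 1 with probability $r$, where $p^2r\to\infty$. We determine the order of the optimum for every such $r$. There are three phases, of orders $p^2r$, $p^{5/4}r^{1/2}$ and $p^2r^2$, and inside each phase the normalized optimum converges in probability. We prove that, with high probability, the LCL heuristic is within an absolute constant of the optimum. We then give a deterministic polynomial algorithm whose approximation ratio tends to 1 in probability whenever $pr^2$ tends to 0 or to infinity.
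\end{abstract}

\section{Introduction}
\label{sect:intro}

Take a grid in which some entries hold a dot. We may merge two consecutive lines, or two consecutive columns, as long as no two dots fall into one entry. The Maximum Matrix Contraction problem (MMC) of Watel and Poirion \cite{WP} asks for the merges that produce the most pairs of dots touching by a side or by a corner. The number of such pairs is called the density. Figure~\ref{fig:example} shows a small instance.

\begin{figure}[!ht]
\[
\begin{array}{|cc|cc|}
\hline
\bullet&\cdot&\cdot&\cdot\\
\cdot&\cdot&\bullet&\cdot\\
\hline
\bullet&\cdot&\cdot&\cdot\\
\cdot&\cdot&\cdot&\bullet\\
\hline
\end{array}
\qquad\longrightarrow\qquad
\begin{array}{|c|c|}
\hline
\bullet&\bullet\\
\hline
\bullet&\bullet\\
\hline
\end{array}
\]
\caption{Merging the lines and the columns two by two raises the density from 0 to 6. The first three lines can never be merged into one.}
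\label{fig:example}
\end{figure}

\paragraph{Motivation.}
MMC comes from the design of wind farms. Watel and Poirion proved that it is NP-hard, and that any solution to which no merge can be added is an $O(\sqrt n)$-approximation, where $n$ is the number of dots. They also tested three heuristics on random matrices and found them nearly optimal wherever the optimum could be computed. This contrast led them to ask for a constant-factor approximation or an approximation scheme. We study that question in the model of their experiments: the matrix is $p\times p$ and each entry holds a dot independently with probability $r$.

A feasible solution is a separation of the dots by axis-parallel lines. Minimizing the number of separating lines has a 2-approximation \cite{CDKW}, and tight worst-case thresholds were recently obtained for related stabbing problems \cite{EGR}. For $n$ random points, Har-Peled and Jones \cite{HJ} showed that $n^{2/3}$ lines of arbitrary directions are necessary and sufficient, up to logarithmic factors. These results concern other objectives, and we know of no probabilistic analysis of MMC.

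\paragraph{Contributions.}
All our results concern this random model and assume that the expected number $p^2r$ of dots tends to infinity.

Firstly, we determine the order $D$ of the optimal density $d^*$ for every $r$, and we prove that $d^*/D$ converges inside each of three phases (Table~\ref{tab:phases}).

Secondly, we prove that LCL, the fastest heuristic of \cite{WP}, is with high probability within an absolute constant of the optimum, for every $r$. In the middle phase its ratio tends to a constant strictly between 1 and 1.46. Arbitrary merges do not achieve this: when $pr^2\to0$, the worst solution to which no merge can be added has an unbounded ratio.

Thirdly, we give a deterministic polynomial algorithm whose ratio tends to 1 in probability if $pr^2\to0$ or $pr^2\to\infty$. When $pr^2$ stays between two positive constants, we only obtain the constant factor.

\begin{table}[ht!]
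\centering
\caption{Limits in probability. Here $\kappa_{\LCL}=(1+\pi/2)^2(32/\pi^3)^{1/4}\approx 6.66$.}
\def\arraystretch{1.3}
\setlength\tabcolsep{0.2cm}
\begin{tabular}{|c|c|c|c|}
\hline
Phase & $D$ & $d^*/D$ & $d_{\LCL}/D$\\
\hline
$p^{-2}\ll r\ll p^{-3/2}$ & $p^2r$ & $\kappa_0\in[11/6,4]$ & $1$\\
\hline
$p^{-3/2}\ll r\ll p^{-1/2}$ & $p^{5/4}r^{1/2}$ & $\kappa_1\in(\kappa_{\LCL},9.73)$ & $\kappa_{\LCL}$\\
\hline
$p^{-1/2}\ll r\le 1$ & $p^2r^2$ & $4$ & $4$\\
\hline
\end{tabular}
\label{tab:phases}
\end{table}

The algorithm exploits a loss of symmetry. When $pr^2\to0$, an optimal solution contracts one direction, say the lines, much more than the other. The choice of the lines then matters only through a short summary, which in the middle phase consists of two integers. This reduces MMC to two one-dimensional dynamic programs. The analysis cuts the matrix into independent pieces, as was done for the travelling salesman problem in \cite{BHH,Karp}. The difficulty here is that all the pieces share one choice of lines, which depends on the whole matrix.

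Section~\ref{sect:def} sets the notation. Section~\ref{sect:structure} gives bounds that hold for all feasible solutions at once, and Section~\ref{sect:approx} deduces the order of the optimum and the guarantee of LCL. The new algorithm is in Section~\ref{sect:dp} and the limits are in Section~\ref{sect:limits}.

\section{Problem definition}
\label{sect:def}

We describe a contraction by the groups of lines and columns that it merges. This is equivalent to the matrix products used in \cite{WP}. Throughout, $M$ is a $p\times p$ binary matrix with $n$ ones.

\begin{definition}
A \emph{division} $X$ is a partition of $\llbracket 1;p\rrbracket$ into intervals, called \emph{blocks}. A \emph{cut} is an index $i$ such that $i$ and $i+1$ are in different blocks. Two indices are \emph{close} if they lie in the same block or in consecutive blocks. If the block sizes are $a_1,\dots,a_k$, we write
\[
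|X|=k,\qquad S(X)=\sum_i a_i^2,\qquad T(X)=2\sum_i a_ia_{i+1}.
\]
\end{definition}

Thus $S(X)$ and $T(X)$ count the ordered pairs of indices in the same block and in consecutive blocks. We have $T(X)\le 2S(X)$ and $S(X)\ge p^2/|X|$.

\begin{definition}
A \emph{contraction} $(X,Y)$ consists of a division $X$ of the lines and a division $Y$ of the columns. A \emph{cell} is the product of a block of $X$ and a block of $Y$. The contraction is \emph{valid} if no cell contains two ones, and \emph{maximal} if moreover no cut can be removed without losing validity. Two ones form a \emph{neighbor pair} if their lines are close and their columns are close. The \emph{density} $d(X,Y)$ is the number of neighbor pairs.
\end{definition}

\begin{definition}
An interval of lines is \emph{free} if no column has two ones in it. A division of the lines is \emph{admissible} if all its blocks are free. The same terms apply to the columns.
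\end{definition}

Both divisions of a valid contraction are admissible.

\begin{example}
In Figure~\ref{fig:example}, $X=Y=\{\{1,2\},\{3,4\}\}$, $S(X)=T(X)=8$ and $d(X,Y)=6$. The interval of lines $\llbracket 1;3\rrbracket$ is not free.
\end{example}

\begin{problem}
\emph{Maximum Matrix Contraction} (MMC). Given $M$, find a valid contraction of maximum density. We denote this density by $d^*$.
\end{problem}

\paragraph{The LCL heuristic.}
Its LC part scans the lines and adds each line to the current block if that block stays free. Otherwise it opens a new block. We call the resulting division $X_0$. It then scans the columns in the same way, keeping the contraction valid. The CL part starts with the columns, which gives a division $Y_0$, and ends with the lines. Both results are maximal, and $d_{\LCL}$ is the larger of their densities. The direction of the scans does not matter in the random model, so we take it to be increasing.

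\paragraph{The random model.}
From now on the entries of $M$ are independent and equal to 1 with probability $r=r(p)$. We set
\[
m=p^2r,\qquad c=pr^2,\qquad h=\min\bigl(p,\max(1,c^{-1/2})\bigr),
\]
and we always assume $m\to\infty$. The number $h$ is the typical size of a block of $X_0$. We also set
\[
D=\begin{cases}
m & \text{if } c\le p^{-2},\\
pc^{1/4}=p^{5/4}r^{1/2} & \text{if } p^{-2}\le c\le 1,\\
pc=p^2r^2 & \text{if } c\ge 1.
\end{cases}
\]
Since $D\ge\sqrt m$, we have $\ln m=o(D)$. For $c\le1$, let $w=1/(r\sqrt{ph})$. This is the typical width of a block of columns once the lines are contracted. We have
\begin{equation}
\label{eq:scales}
D=\frac pw=r^2p^2hw=m\sqrt{\frac hp},\qquad w\ge c^{-1/4},\qquad \frac wh=\max\Bigl(c^{1/4},\frac1m\Bigr).
\end{equation}

We write \emph{whp} for ``with probability tending to 1''. For instance, $n\le 2m$ whp. Limits can be checked along subsequences. We therefore assume that $c\le1$ for all $p$ or $c>1$ for all $p$, and that $p/h$ is bounded or tends to infinity. The letter $C$ denotes an absolute constant that may change between occurrences. The constants in $O(\cdot)$ and $\Omega(\cdot)$ may also depend on the bound on $p/h$, when there is one. We use the transposed version of each statement without notice.

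\section{Structure of the valid contractions}
\label{sect:structure}

This section gives bounds that hold simultaneously for all valid contractions. Let $\psi(x)=\min(x,x^2)$. Part (b) below uses the disjointness argument of Erd\H{o}s and Tetali \cite{ET}.

\begin{lemma}
\label{lem:basic}
There is an absolute constant $\gamma>0$ such that the following holds.
\begin{enumerate}
\item[(a)] A fixed set of $a\ge2$ entries contains at most one 1 with probability at most $e^{-\gamma\psi(ra)}$.
\item[(b)] Let $P$ be a fixed set of pairs of entries and let $s>0$. With probability at least $1-e^{-s}$, no valid contraction has more than $15(e^2r^2|P|+s)$ neighbor pairs in $P$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $x=ra$ and split the set into two parts of size at least $a/3$. Both contain a 1 with probability at least $(1-e^{-x/3})^2$. The function $-\ln(1-(1-e^{-x/3})^2)$ is positive and continuous for $x>0$. It is equivalent to $x^2/9$ at 0 and to $x/3$ at infinity, so it is at least $\gamma\psi(x)$.

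(b) Let $k=\lceil e^2r^2|P|+s\rceil$. The probability that some $k$ disjoint pairs of $P$ consist of ones is at most $(r^2|P|)^k/k!\le e^{-k}$. In a valid contraction a 1 has at most 8 neighbors. Hence any $t$ neighbor pairs include at least $t/15$ disjoint pairs. \qed
\end{proof}

\begin{lemma}
\label{lem:free}
\begin{enumerate}
\item[(a)] Every admissible division $X$ of the lines has $S(X)\le2S(X_0)$.
\item[(b)] Assume $p/h\to\infty$. A fixed interval of $k$ lines is free with probability at most $e^{-\gamma\lfloor k/(3h)\rfloor}$. Whp, every admissible division $X$ has $S(X)\le Cph$ and has no block larger than $H=h(p/h)^{1/4}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that each block of $X$ meets at most two blocks of a division $Z$. If $Z'$ is their common refinement, then $S(X)\le 2S(Z')\le2S(Z)$.

(a) A block of $X_0$ together with the next line is not free. So a free interval meets at most two blocks of $X_0$.

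(b) Let $a=\lceil h\rceil+1\le3h$. Here $ch^2\ge1$, so $p\psi(ra)\ge1$. By Lemma~\ref{lem:basic}(a), applied to each column, a segment of $a$ lines is free with probability at most $e^{-\gamma}$. Disjoint segments are independent, which gives the first claim.

Now split the lines into segments of $a$ lines and a remainder. Let $Z$ have a cut after each segment that is not free. Its block sizes are bounded by $a\xi_1,a\xi_2,\dots$, for at most $p/a+1$ independent geometric variables $\xi_i$ of parameter $1-e^{-\gamma}$. Hence whp $S(Z)\le Cph$ and all blocks of $Z$ have size at most $Ch\ln(p/h)=o(H)$. A free interval meets at most two blocks of $Z$, which concludes the proof. \qed
\end{proof}

When $p/h$ is bounded we set $H=p$. In both cases, whp, all admissible divisions have $S(X)=O(ph)$ and blocks of size at most $H$.

There are too many divisions for a direct union bound, so we use a coarser description.

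\begin{definition}
Let $2\le\ell\le p$ be an integer. Split $\llbracket1;p\rrbracket$ into \emph{strips} of $\ell$ consecutive indices, the last one possibly shorter. The \emph{$\ell$-skeleton} of $X$ is the word that gives the number of cuts in each strip, truncated at 2. A \emph{core} is the union of a maximal sequence of consecutive strips without cuts, provided that it has at least $2\ell$ indices. For a core $I$, let $I^*$ be the set of indices at distance at most $3|I|$ from $I$. A block is \emph{long} if its size is at least $4\ell$.
\end{definition}

The cores depend only on the skeleton. Each core lies in one block, and distinct cores lie in distinct blocks. The number of pairs of $\ell$-skeletons is at most $9^{p/\ell+1}\le e^{5p/\ell}$.

\begin{lemma}
\label{lem:skeleton}
Let $X$ be a division with $\ell$-skeleton $\sigma$.
\begin{enumerate}
\item[(a)] A long block contains a core of at least half its size. Hence the cores satisfy $(S(X)-4p\ell)/4\le\sum_I|I|^2\le S(X)$.
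\item[(b)] If two close indices are at distance at least $8\ell$, then the larger of their blocks is long, and both indices lie in $I^*$, where $I$ is its core. Hence all close ordered pairs belong to a set $\Gamma_\sigma$ that depends only on $\sigma$, with $|\Gamma_\sigma|\le16p\ell+49S(X)$.
\item[(c)] There is a set $U_\sigma$ of at most $10p\ell$ ordered pairs, depending only on $\sigma$, outside which $\sigma$ determines whether two indices are in the same block, in consecutive blocks, or not close.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) All but at most $2\ell$ indices of a block lie in consecutive strips without cuts. The blocks that are not long contribute at most $4p\ell$ to $S(X)$.

(b) Let $a$ be the size of the larger block. The distance is less than $2a$, so that block is long. Both indices are within $3a/2\le3|I|$ of $I$. Let $\Gamma_\sigma$ consist of the pairs at distance less than $8\ell$ and of the sets $I^*\times I^*$, and use $|I^*|\le7|I|$.

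(c) Put a pair in $U_\sigma$ if one of its indices lies in a strip with a cut, and the letters of the strips strictly between its indices sum to at most 1. Given one index, there are at most five choices for the strip with a cut that contains the other. This gives the bound. For a pair outside $U_\sigma$, either that sum is at least 2 and the indices are not close, or that sum is exactly the number of cuts between them. \qed
\end{proof}

Let $b_\ell=p/\ell+\ln m$. Let $d_\ell(X,Y)$ be the number of neighbor pairs whose columns in $M$ are at distance at least $8\ell$.

\begin{lemma}
\label{lem:uniform}
Whp, for every power of two $\ell\in[2,p]$ and every valid contraction $(X,Y)$,
\begin{align}
\sum_{I,J}\psi(r|I||J|)&\le Cb_\ell,\label{eq:cores}\\
d_\ell(X,Y)&\le C\bigl(b_\ell+r^2p\ell\, S(Y)\bigr),\label{eq:far}\\
d(X,Y)&\le C\bigl(b_\ell+r^2p\ell\,(S(X)+S(Y)+p\ell)\bigr),\label{eq:all}
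\end{align}
where $I$ and $J$ range over the cores of $X$ and of $Y$.
\end{lemma}
\begin{proof}
For each $\ell$ and each pair of $\ell$-skeletons we exclude four events of probability at most $e^{-6b_\ell}$. The total excluded probability is at most $4m^{-1}\sum_\ell e^{-p/\ell}=O(1/m)$.

In a valid contraction, none of the disjoint sets $I\times J$ contains two ones. If the sum in \eqref{eq:cores} exceeds $6b_\ell/\gamma$, this has probability at most $e^{-6b_\ell}$ by Lemma~\ref{lem:basic}(a). This proves \eqref{eq:cores}.

We now sort the neighbor pairs into three classes and apply Lemma~\ref{lem:basic}(b) to each, with $s=6b_\ell$. Each set $P$ below depends only on the two skeletons.

Suppose first that the lines and the columns are both at distance at least $8\ell$. Charge the pair to the cores $(I,J)$ given by Lemma~\ref{lem:skeleton}(b). The pair lies in the $3\times3$ cells centered at the cell containing $I\times J$, so $(I,J)$ is charged at most 20 times. By \eqref{eq:cores}, at most $Cb_\ell$ choices of $(I,J)$ have $r|I||J|\ge1$. Let $P$ consist of the pairs of entries inside $I^*\times J^*$, over all the other choices. Then $r^2|P|\le49^2\sum\psi(r|I||J|)\le Cb_\ell$. This class thus has at most $Cb_\ell$ pairs.

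If only the columns are at distance at least $8\ell$, the pair lies in a set $P$ of size at most $16p\ell\cdot49\sum_J|J|^2$. This gives \eqref{eq:far}.

Finally, if the columns are at distance less than $8\ell$, the pair lies in a set $P$ of size at most $16p\ell\,|\Gamma_\sigma|$, where $\sigma$ is the skeleton of $X$. This gives \eqref{eq:all}. \qed
\end{proof}

\section{Approximability}
\label{sect:approx}

We now compare maximal contractions with the optimum. In a maximal contraction, every cut separates two ones in cells that share a side. Hence
\begin{equation}
\label{eq:maximal}
d(X,Y)\ge|X|+|Y|-2.
\end{equation}
This is the observation behind the $O(\sqrt n)$ guarantee of \cite{WP}. The next lemma implies that it is sharp up to a constant when $c\le1$.

\begin{lemma}
\label{lem:perimeter}
Assume $c\le1$. Whp, every valid contraction $(X,Y)$ satisfies
\[
|X|+|Y|\ge\frac1C\max\Bigl(pr\sqrt{S(X)},\,m^{2/3}\Bigr),
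\]
and $d(X',Y')\le C(|X|+|Y|)$ for every valid $(X',Y')$ with $S(X'),S(Y')\le2S(X)$.
\end{lemma}
\begin{proof}
Write $S=S(X)$, $\Delta=pr\sqrt S$ and $t=|X|+|Y|$. Then $t\ge p^2/S=m^2/\Delta^2$. If $\Delta\le\sqrt m$, then $t\ge m$, and all the claims hold because every density is at most $4n\le8m$.

Assume now $\Delta>\sqrt m$. We also have $\Delta\le Cp$. Indeed, if $p/h\to\infty$, Lemma~\ref{lem:free} gives $\Delta\le CD\le Cp$, and otherwise $\Delta\le m=O(\sqrt p)$. Let $u=p/\Delta$, and let $\ell$ be the power of two in $[Au,2Au)$, for a large absolute constant $A$. Then $2\le\ell\le p$.

Suppose that $t\le p/(8\ell)$. Then $S\ge8p\ell$, so $\sum_I|I|^2\ge S/8$. Moreover, the long blocks of $Y$ cover at least $p/2$ columns, so $\sum_J|J|\ge p/4$. We have $|J|\ge u$ and $r|I|u=|I|/\sqrt S\le1$. As $\psi(x)/x$ is nondecreasing,
\[
\sum_{I,J}\psi(r|I||J|)\ge\sum_{I,J}\frac{|J|}{u}\cdot\frac{|I|^2}{S}\ge\frac{\Delta}{32}.
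\]
By \eqref{eq:cores}, the left side is at most $C(\Delta/A+\ln m)$. This is a contradiction for $A$ large enough.

So $t\ge\Delta/(16A)$. Together with $t\ge m^2/\Delta^2$, this gives $t\ge m^{2/3}/C$. Finally, \eqref{eq:all} with the same $\ell$ gives $d(X',Y')\le C(\Delta+m^2/\Delta^2)\le Ct$. \qed
\end{proof}

\begin{theorem}
\label{theo:lcl}
There is an absolute constant $C$ such that, for every $r=r(p)$ with $p^2r\to\infty$, whp $d^*\le C\,d_{\LCL}$. Moreover, $d^*/D$ and $D/d^*$ are bounded in probability.
\end{theorem}
\begin{proof}
Assume $c>1$. Lemma~\ref{lem:free} and \eqref{eq:all} with $\ell=2$ give $d^*\le CD$ whp. The density of the uncontracted matrix has mean $(4+o(1))D$ and variance $O(D)$. A valid contraction destroys no neighbor pair, so $d_{\LCL}\ge3D$ whp.

Assume $c\le1$ and, by symmetry, $S(X_0)\ge S(Y_0)$. By Lemma~\ref{lem:free}(a), both divisions of an optimal contraction $(X',Y')$ have $S\le2S(X_0)$. Apply Lemma~\ref{lem:perimeter} and \eqref{eq:maximal} to the result $(X_0,Y)$ of the LC part. We get $d^*\le C\,d_{\LCL}$.

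Inequality \eqref{eq:all} with $\ell\in[2w,4w)$ gives $d^*=O(D)$ whp, by \eqref{eq:scales}. For the lower bound, split the lines into at most $2p/h$ segments of size at most $\lceil h\rceil$. The expected number of pairs of ones that share a column and a segment is at most $cph\le p/h$. Adding one cut for each such pair gives an admissible division. With probability at least $1-\varepsilon$ it has at most $(2+1/\varepsilon)p/h$ blocks, and then $S(X_0)\ge ph/(4+2/\varepsilon)$ by Lemma~\ref{lem:free}(a). Lemma~\ref{lem:perimeter} and \eqref{eq:maximal} now bound $D/d^*$ in terms of $\varepsilon$ only. \qed
\end{proof}

It matters that LCL finishes one direction before it starts the other. The next proof starts from the square grid used in \cite{HJ}.

\begin{theorem}
\label{theo:worst}
If $p^2r\to\infty$ and $pr^2\to0$, then whp the least density of a maximal contraction is $\Theta(m^{2/3})$, which is $o(D)$.
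\end{theorem}
\begin{proof}
The lower bound follows from Lemma~\ref{lem:perimeter} and \eqref{eq:maximal}. For the upper bound, cut $M$ into squares of side $u=\lceil c^{-1/3}\rceil$. Then $p/u\sim m^{2/3}$ and $ru^2\to0$. The number of pairs of ones in a common square has mean and variance $O(p^2u^2r^2)=O(m^{2/3})$. Separate each such pair by one more cut, and then remove cuts until the contraction is maximal. Whp it has $O(m^{2/3})$ blocks. We may assume $S(X)\ge S(Y)$, and Lemma~\ref{lem:perimeter} with $(X',Y')=(X,Y)$ bounds its density. Finally, $D/m^{2/3}=\min(m^{1/3},c^{-1/12})\to\infty$. \qed
\end{proof}

In the dense phase, on the contrary, all valid contractions are nearly optimal.

\begin{theorem}
\label{theo:dense}
If $pr^2\to\infty$, then whp every valid contraction has density $(4+o(1))p^2r^2$.
\end{theorem}
\begin{proof}
We have seen this for the uncontracted matrix. Consider a new neighbor pair, and let $k\ge2$ be the larger of its two distances in $M$, say that of the lines. The $k+1$ lines that it spans lie in at most two blocks. So the first or the last $\lceil(k+1)/2\rceil$ of them form a free interval. That interval contains at least $k/5$ disjoint pairs of consecutive lines, each free with probability $(1-r^2)^p\le e^{-c}$.

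Being free is a decreasing event, so conditioning on the two ones does not make it more likely. There are at most $4kp^2$ pairs of entries with a given $k$. The expected number of pairs that are new in some valid contraction is thus at most $p^2r^2\sum_{k\ge2}8ke^{-ck/5}=o(p^2r^2)$. Markov's inequality concludes the proof. \qed
\end{proof}

The next section removes the constant factor when $pr^2\to0$.

\section{Dynamic programming}
\label{sect:dp}

\subsection{The signature algorithm}

The \emph{signature} of a division $X$ consists of $S(X)$, $T(X)$ and the $\ell_0$-skeleton of $X$, where $\ell_0=\lceil p/\log_2p\rceil$. The algorithm does not need to know $r$.
\begin{enumerate}
\item For every signature of an admissible division of the lines, compute one admissible division $X$ with that signature.
\item For each such $X$, compute a division $Y$ that maximizes $d(X,Y)$ subject to $(X,Y)$ being valid.
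\item Repeat with the lines and the columns exchanged, run LCL, and return the best contraction found.
\end{enumerate}

\begin{theorem}
The signature algorithm runs in polynomial time on every matrix.
\end{theorem}
\begin{proof}
For step 1, consider a partition of $\llbracket1;i\rrbracket$ into free intervals. Its state consists of $i$, the size of its last block, its values $S$ and $T$, and its truncated number of cuts in each strip. There are $O(p^6\,3^{\log_2p})$ states. The state and the next block determine the next state. So we can compute all reachable states, with one partition for each.

For step 2, take one vertex for each interval of columns that has no two ones in a common block of $X$. Join two intervals by an arc if the second starts just after the first. Among the pairs of ones with close lines, let a vertex weigh the number inside its interval, and an arc the number between its two intervals. The best $Y$ is a heaviest path from column 1 to column $p$ in this acyclic graph. \qed
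\end{proof}

\subsection{Reduction to independent windows}

In the lemmas of this section we assume $c\to0$. By \eqref{eq:scales}, $w\to\infty$ and $h/w\to\infty$. We fix a power of two $\ell$ within a factor 2 of $\sqrt{wh}$, so that $\ell=o(h)$ and $b_\ell=o(D)$. We first show that only one direction can be contracted at scale $h$.

\begin{lemma}
\label{lem:asymmetry}
For every fixed $\eta>0$, whp every valid contraction satisfies $\min(S(X),S(Y))\le\eta ph$.
\end{lemma}
\begin{proof}
Otherwise $\sum_I|I|^2$ and $\sum_J|J|^2$ are both at least $\eta ph/5$, by Lemma~\ref{lem:skeleton}(a). All cores have size at most $H$, and $\psi(x)\ge x^2/\max(1,rH^2)$ for $x\le rH^2$. Hence
\[
\sum_{I,J}\psi(r|I||J|)\ge\frac{\eta^2}{25}\min\Bigl(r^2p^2h^2,\ \frac{mh^2}{H^2}\Bigr).
\]
By \eqref{eq:scales}, the first term of the minimum is $Dh/w$ and the second is $\Omega(D)$. This contradicts \eqref{eq:cores}. \qed
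\end{proof}

Fix a large integer $K$, and let $L=K^3$ and $W=\lceil Lw\rceil$. Split the columns into $N=\lfloor p/W\rfloor$ \emph{windows} of $W$ consecutive columns and a remainder. Then $N\sim D/L$. Below, the constants in $O(\cdot)$ do not depend on $K$, whereas $o(\cdot)$ and whp refer to a fixed $K$.

\begin{definition}
A \emph{diagram} is a finite collection of red and blue \emph{chords} $(x,y)$, with real ends $x\le y$. A cut $z$ \emph{meets} $(x,y)$ if $x\le z<y$. A finite set of cuts is \emph{feasible} if it meets every red chord. Its \emph{score} is the number of chords, of either color, that it meets at most once. The \emph{value} of the diagram is the largest score of a feasible set, or 0 if there is none. The diagram is \emph{light} if it has at most $L^5$ chords.
\end{definition}

A division $X$ of the lines and a window $V$ define a diagram $\Pi(X,V)$. It has one chord for each pair of ones in $V$ with close lines. The ends of the chord are their columns, numbered within $V$. The chord is red if the two lines are in the same block, and blue otherwise. If $(X,Y)$ is valid, then the cuts of $Y$ inside $V$ are feasible, and their score is the number of neighbor pairs inside $V$.

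In the next lemma, as everywhere below, the expectation is taken with $X$ fixed.

\begin{lemma}
\label{lem:lln}
Let $f$ be a bounded function on diagrams. Then, in probability,
\[
\max_X\Bigl|\frac1N\sum_Vf(\Pi(X,V))-\E f(\Pi(X,V))\Bigr|\to0,
\]
where $X$ ranges over all divisions of the lines.
\end{lemma}
\begin{proof}
We may assume $0\le f\le1$. Fix one division $X_\sigma$ for each $\ell$-skeleton $\sigma$. Call $V$ \emph{disturbed} for $\sigma$ if it contains two ones whose lines form a pair of $U_\sigma$. This has probability at most
\begin{equation}
\label{eq:disturbed}
10p\ell\,W^2r^2=O(L^2\ell/h)=o(1).
\end{equation}
If $V$ is not disturbed, then $\Pi(X,V)=\Pi(X_\sigma,V)$ for all $X$ with skeleton $\sigma$.

The windows are independent and identically distributed. By Hoeffding's inequality, the average of $f(\Pi(X_\sigma,V))$ and the fraction of disturbed windows are both within $\varepsilon$ of their means, except with probability $4e^{-2\varepsilon^2N}$. There are only $e^{o(N)}$ skeletons, so whp this holds for all of them. The maximum in the statement is then at most $2\varepsilon+o(1)$. \qed
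\end{proof}

\begin{lemma}
\label{lem:windows}
Whp, in every valid contraction with $S(X)\ge S(Y)$, all but $O(D/K)$ neighbor pairs lie inside a window whose diagram is light.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:asymmetry}, $S(Y)\le ph/K^2$. Apply \eqref{eq:far} with the power of two in $[Kw,2Kw)$ in place of $\ell$. Only $O(D/K)$ neighbor pairs have columns at distance $16Kw$ or more.

For a fixed $X$ with $S(X)=O(ph)$, the expected number of chords in a window is at most $r^2W^2(S(X)+T(X))=O(L^2)$. So its diagram fails to be light with probability $O(L^{-3})$. By Lemma~\ref{lem:lln}, whp every admissible $X$ has at most $N/L^2$ such windows.

For each set of at most $N/L^2$ windows, define a set $Q$ of ordered pairs of columns. It contains the pairs inside one of these windows, and the pairs at distance less than $16Kw$ that are inside no window at all. Then
\[
|Q|=O(NW^2/L^2+NK^2w^2+WKw)=O(w^2D/K).
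\]
Apply Lemma~\ref{lem:basic}(b), with $s=N+6b_\ell$, to the pairs of entries with lines in $\Gamma_\sigma$ and columns in $Q$. There are at most $2^N$ sets $Q$, so whp the conclusion holds for all $\sigma$ and $Q$. If $\sigma$ is the skeleton of an admissible division, then $r^2|\Gamma_\sigma|=O(r^2ph)=O(w^{-2})$. The resulting bound is $O(D/K)$, and it covers all the remaining pairs. \qed
\end{proof}

Let $v(\Pi)$ be the value of $\Pi$ if $\Pi$ is light, and 0 otherwise. Let $g(X)=\E\,v(\Pi(X,V))/L$. This is a deterministic function of $X$.

\begin{lemma}
\label{lem:sandwich}
Whp, both of the following hold.
\begin{enumerate}
\item[(a)] Every valid $(X,Y)$ with $S(X)\ge S(Y)$ has $d(X,Y)/D\le g(X)+O(1/K)$.
\item[(b)] For every admissible $X$ there is a valid $(X,Y)$ with $d(X,Y)/D\ge g(X)-1/K$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:lln}, $\sum_Vv(\Pi(X,V))=D(g(X)+o(1))$ whp, uniformly in $X$. Part (a) follows from Lemma~\ref{lem:windows}. For (b), take a best feasible set of cuts in each window, rounded down to integers. Add cuts at the borders of the windows and between all columns of the remainder. \qed
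\end{proof}

\subsection{The approximation ratio}

It remains to show that $g(X)$ is nearly determined by the signature of $X$. We call $(S(X),T(X))/(ph)$ the \emph{profile} of $X$. Let $\Pi_L(\lambda,\nu)$ be the random diagram whose red and blue chords are independent Poisson processes of intensities $\lambda$ and $\nu$ on $\{(x,y):0\le x<y\le L\}$.

We use the following form of the Chen--Stein bound \cite[Theorem 2]{AGG}. Let $(\xi_\alpha)$ be a finite family of indicator variables. Suppose that each $\xi_\alpha$ is independent of the family $(\xi_\beta)_{\beta\notin B_\alpha}$, where $\alpha\in B_\alpha$. Then the total variation distance between $(\xi_\alpha)$ and a family of independent Poisson variables with the same means is at most
\[
4\sum_\alpha\Bigl(\sum_{\beta\in B_\alpha}\E\xi_\alpha\,\E\xi_\beta+\sum_{\beta\in B_\alpha\setminus\{\alpha\}}\E\,\xi_\alpha\xi_\beta\Bigr).
\]

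\begin{lemma}
\label{lem:poisson}
Assume $p/h\to\infty$. Let $X$ be a fixed division with profile $(\lambda,\nu)$, where $\lambda\le C$, and with blocks of size at most $H$. Then $\Pi(X,V)$ and $\Pi_L(\lambda,\nu)$ can be coupled so that, with probability $1-o(1)$ uniformly in $X$, the first is obtained from the second by replacing each end $x$ with $\lceil wx\rceil$, and these integers are all distinct.
\end{lemma}
\begin{proof}
Take one indicator for each pair of entries of $V$ with close lines, saying that both entries are ones. There are $O(W^2ph)$ such pairs, and each shares an entry with at most $6HW$ of them. The Chen--Stein bound is therefore
\[
O(W^3phHr^3)=O\bigl(L^3(h/p)^{1/4}\bigr)=o(1).
\]
Between two distinct columns, the expected numbers of red and blue chords are $r^2S(X)=\lambda/w^2$ and $r^2T(X)=\nu/w^2$. They agree with those of the rounded Poisson diagram, except at the last column. In both diagrams, the expected number of chords that have equal ends or touch the last column is $O(L/w)=o(1)$. Finally, as $w\to\infty$, whp no two ends of $\Pi_L(\lambda,\nu)$ are rounded to the same integer. \qed
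\end{proof}

\begin{theorem}
\label{theo:main}
Assume that $p^2r\to\infty$, and that $pr^2\to0$ or $pr^2\to\infty$. Then the density returned by the signature algorithm, divided by $d^*$, tends to 1 in probability.
\end{theorem}
\begin{proof}
The case $c\to\infty$ is Theorem~\ref{theo:dense}, so let $c\to0$. Let $(X,Y)$ be optimal. By symmetry we may assume $S(X)\ge S(Y)$. Step 1 finds an admissible $X'$ with the signature of $X$. We claim that $g(X')=g(X)+o(1)$ whp.

If $p/h\to\infty$, both divisions satisfy the conditions of Lemma~\ref{lem:poisson} whp, and they have the same profile. The claim follows because $v$ is bounded and depends only on the colors of the chords and the order of their ends.

If $p/h$ is bounded, then $\ell_0=o(h)$. By \eqref{eq:disturbed} with $\ell_0$ in place of $\ell$, two fixed divisions with the same $\ell_0$-skeleton give the same diagram in a window with probability $1-o(1)$. The claim follows again.

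By Lemma~\ref{lem:sandwich}, step 2 applied to $X'$ returns whp a density of at least $d^*-O(D/K)$. Here $K$ is arbitrarily large, and $D/d^*$ is bounded in probability by Theorem~\ref{theo:lcl}. \qed
\end{proof}

\section{Asymptotic values}
\label{sect:limits}

This section proves the first two lines of Table~\ref{tab:phases}. The third is Theorem~\ref{theo:dense}.

\subsection{The Poisson diagram}

Let $G_L(\lambda,\nu)$ be the expected value of $\Pi_L(\lambda,\nu)$. For a finite set $Z$ of cuts of $[0,L]$, define $S(Z)$ and $T(Z)$ from the lengths of the pieces, as for a division. A \emph{run} is a feasible set of cuts in which each cut after the first is placed immediately before the least right end of the red chords lying to the right of the previous cut. The cuts that a scan of LCL makes inside a window form a run.

\begin{lemma}
\label{lem:limit}
Let $0\le\nu\le2\lambda$, and let $L\to\infty$. In (b) to (d), assume $\lambda>0$.
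\begin{enumerate}
\item[(a)] $G_L/L$ converges uniformly to a continuous function $\Psi$, and $\Psi(\lambda,\nu)\le\sqrt{6\pi(\lambda+\nu)}$.
\item[(b)] $\E\sup_Z(S(Z)+T(Z))\le2L\sqrt{2\pi/\lambda}$, where $Z$ ranges over the feasible sets.
\item[(c)] For a run $Z$, the quantities $S(Z)/L$, $T(Z)/L$ and $\mathrm{score}(Z)/L$ tend to
\[
\sqrt{\frac{8}{\pi\lambda}},\qquad\sqrt{\frac{2\pi}{\lambda}},\qquad\Phi(\lambda,\nu)=\Bigl(1+\frac\pi2\Bigr)\Bigl(1+\frac\nu\lambda\Bigr)\sqrt{\frac{2\lambda}{\pi}},
\]
in the sense that the largest deviation over all runs has expectation $o(1)$.
\item[(d)] If $\nu>0$, then $\Psi(\lambda,\nu)>\Phi(\lambda,\nu)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $G_L(0,0)=0$, so let $\lambda>0$. Extend the diagram to $[0,\infty)$. Let $\tau(x)$ be the least right end of a red chord lying in $(x,\infty)$. For a fixed $x$, the increments of the sequence $x,\tau(x),\tau(\tau(x)),\dots$ are independent copies of a variable $R$ with
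\[
\Pr(R>y)=e^{-\lambda y^2/2},\qquad\E R=\sqrt{\pi/(2\lambda)},\qquad\E R^2=2/\lambda.
\]
Let $R'$ be an independent copy of $R$. Call a pair $x<y$ \emph{reachable} if $y\le\tau(\tau(x))$. Any other pair encloses two disjoint red chords, so a feasible set meets it at least twice.

The reachable pairs with $x$ in a unit interval have expected area $\E(R+R')=\sqrt{2\pi/\lambda}$. This proves (b). A chord does not influence its own reachability, so the expected number of reachable chords that start in a unit interval is $(\lambda+\nu)\sqrt{2\pi/\lambda}\le\sqrt{6\pi(\lambda+\nu)}$. The expected number that cross a given point is at most
\[
\tfrac12(\lambda+\nu)\E(R+R')^2\le\tfrac32(4+\pi)<11.
\]
Cutting at $L$ therefore gives $G_L+G_{L'}\le G_{L+L'}\le G_L+G_{L'}+11$. So the limit $\Psi$ exists and $0\le\Psi-G_L/L\le11/L$. Each $G_L$ is continuous, which proves (a).

For (c), start a run at a fixed point. Computing its cuts reveals only the red chords inside each block and the red chord that ends it. Given the cuts, all other chords are still Poisson. The scored chords that start in a block of length $R$, followed by a block of length $R'$, are:
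\begin{itemize}
\item the red chord that ends the block;
\item the blue chords inside the block, $\nu R^2/2$ on average;
\item the other chords to the next block, $(\lambda+\nu)RR'$ on average.
\end{itemize}
Their expected number is $(1+\pi/2)(1+\nu/\lambda)$. A block contributes $\E R^2$ to $S$ and $2(\E R)^2$ to $T$ on average. The strong law of large numbers gives these three means, divided by $\E R$, as almost sure limits. They are the limits stated in (c).

This holds simultaneously for all rational starting points. For large $L$, every run starts in $[0,\tau(0))$, where $\tau$ is a step function with finitely many steps. From its second cut on, a run thus agrees with one of finitely many runs with a rational start. So the largest deviation tends to 0 almost surely. Each of the three quantities is bounded by a constant times an average of identically distributed integrable variables, one per unit interval, namely the area of the reachable pairs or the number of reachable chords. Such averages are uniformly integrable, which gives convergence in expectation.

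For (d), group the blocks of the run started at 0 four by four. Consider the following event for a group $B_1,\dots,B_4$: exactly one chord inside the group has an end in the second half of $B_2$, and it is a blue chord ending in $B_4$. These events are independent and have the same positive probability. When one occurs, move the cut between $B_2$ and $B_3$ to the middle of $B_2$. The set stays feasible, the blue chord is gained, and no scored chord is lost. The score grows by a positive multiple of $L$. \qed
\end{proof}

\subsection{The admissible profiles}

\begin{lemma}
\label{lem:profiles}
Assume $p^{-3/2}\ll r\ll p^{-1/2}$. The set $\mathcal A$ of profiles of the admissible divisions of the lines converges in probability, in Hausdorff distance, to a compact convex set $\mathcal B$ that does not depend on $r$. Every $(\lambda,\nu)\in\mathcal B$ has $\lambda+\nu\le2\sqrt{2\pi}$. The profile of $X_0$ tends in probability to $(\lambda_0,\nu_0)=(\sqrt{8/\pi},\sqrt{2\pi})$.
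\end{lemma}
\begin{proof}
Here $h=c^{-1/2}\to\infty$ and $p/h\to\infty$. Fix $L$, and split the lines into \emph{bands} of $\lceil Lh\rceil$ lines and a remainder.

If two lines at distance $k$ are close in some admissible division, then one half of the interval between them is free. By Lemma~\ref{lem:free}, this has probability $O(e^{-\gamma k/(6h)})$. The expected number of such pairs that are not inside one band is thus $O(ph/L+Lh^2)=O(ph/L)$. With probability $1-O(L^{-1/2})$, there are at most $ph/\sqrt L$ of them.

Let $A_j$ be the set of vectors $(S,T)/(Lh^2)$ of the admissible divisions of band $j$. An admissible division restricts to admissible divisions of the bands. Conversely, any such divisions can be concatenated, with singletons in the remainder. On the event above, $\mathcal A$ is therefore within $O(L^{-1/2})$ of the Minkowski average of the sets $A_j$. These sets are independent, identically distributed and bounded in terms of $L$.

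In a band, join two lines by a red chord for each column in which both have a 1. Two given lines have $pr^2=h^{-2}$ chords on average. The proof of Lemma~\ref{lem:poisson} couples this diagram with $\Pi_L(1,0)$, rounded at scale $h$. The Chen--Stein bound is now $O(pL^3h^3r^3)=O(L^3p^{-1/2})$. Under this coupling, the admissible divisions of the band correspond to the feasible sets made of multiples of $1/h$.

Any feasible set can be approximated by one of these. Subdivide $[0,L]$ at the ends of the chords and at the multiples of a small $\delta>0$. In each piece with more than two cuts keep only two. Then move the cuts to distinct multiples of $1/h$ within their pieces, which is possible whp. The set stays feasible. By the argument of Lemma~\ref{lem:skeleton}(c), $S$ and $T$ change by at most $10L\delta$. Hence $A_j$ converges in distribution to the closure $A$ of the set of vectors $(S(Z),T(Z))/L$, with $Z$ feasible for $\Pi_L(1,0)$.

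We finish as in the law of large numbers for random sets \cite{AV}. The support function of the average of the $A_j$ is the average of their support functions. It thus tends in probability to $u\mapsto\E\max_{a\in A}\langle u,a\rangle$, which is the support function of a compact convex set $\mathcal B_L$. By the Shapley--Folkman lemma, the average is within $o(1)$ of its convex hull. So for large $p$, $\mathcal A$ is within $O(L^{-1/2})$ of $\mathcal B_L$ with probability $1-O(L^{-1/2})$. It follows that $(\mathcal B_L)$ is a Cauchy sequence and that $\mathcal A$ tends to its limit $\mathcal B$.

Lemma~\ref{lem:limit}(b) gives the bound on $\lambda+\nu$. Finally, $X_0$ restricts to a run in every band. The same coupling and Lemma~\ref{lem:limit}(c), with intensities $(1,0)$, give the limit of its profile. \qed
\end{proof}

\subsection{The two sparse phases}

\begin{theorem}
\label{theo:middle}
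If $p^{-3/2}\ll r\ll p^{-1/2}$, then in probability
\[
\frac{d^*}{p^{5/4}r^{1/2}}\to\kappa_1=\max_{\mathcal B}\Psi,\qquad
\frac{d_{\LCL}}{p^{5/4}r^{1/2}}\to\kappa_{\LCL}=\Bigl(1+\frac\pi2\Bigr)^2\Bigl(\frac{32}{\pi^3}\Bigr)^{1/4}.
\]
Moreover, $\kappa_{\LCL}<\kappa_1\le\sqrt6\,(2\pi)^{3/4}<1.46\,\kappa_{\LCL}$.
\end{theorem}
\begin{proof}
For bounded intensities, the number of chords of $\Pi_L(\lambda,\nu)$ has second moment $O(L^4)$. Ignoring the diagrams that are not light thus changes an expected score by $O(1/L)$. By Lemmas~\ref{lem:poisson} and~\ref{lem:limit}(a), whp every admissible $X$ of profile $(\lambda,\nu)$ has $g(X)=\Psi(\lambda,\nu)+O(1/L)$. By Lemma~\ref{lem:sandwich}, $d^*/D$ is whp within $O(1/K)$ of the maximum of $\Psi$ over the admissible profiles of the lines and of the columns. Lemma~\ref{lem:profiles} gives the first limit.

Let $(X_0,Y)$ be the result of the LC part. As $\lambda_0>0$, Lemma~\ref{lem:asymmetry} gives $S(X_0)\ge S(Y)$ whp. Let $f^-$ and $f^+$ be the least and the largest score of a run of a light diagram. Set both to 0 if the diagram is not light or has no run. By Lemma~\ref{lem:windows},
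\[
\sum_Vf^-(\Pi(X_0,V))\le d(X_0,Y)\le\sum_Vf^+(\Pi(X_0,V))+O(D/K).
\]
By Lemmas~\ref{lem:lln}, \ref{lem:poisson} and~\ref{lem:profiles}, these sums divided by $D$ tend to $\E f^\pm(\Pi_L(\lambda_0,\nu_0))/L$. As $K\to\infty$, both limits tend to $\Phi(\lambda_0,\nu_0)=\kappa_{\LCL}$ by Lemma~\ref{lem:limit}(c). The CL part is symmetric.

Since $(\lambda_0,\nu_0)\in\mathcal B$, Lemma~\ref{lem:limit}(d) gives $\kappa_1>\kappa_{\LCL}$. Lemma~\ref{lem:limit}(a) with $\lambda+\nu\le2\sqrt{2\pi}$ gives the upper bound. \qed
\end{proof}

In the sparsest phase no two dots share a line or a column whp, as in the wind farm application of \cite{WP}.

\begin{theorem}
\label{theo:sparse}
There is a constant $\kappa_0\in[11/6,4]$ such that, if $p^{-2}\ll r\ll p^{-3/2}$, then $d^*/(p^2r)\to\kappa_0$ and $d_{\LCL}/(p^2r)\to1$ in probability.
\end{theorem}
\begin{proof}
The expected number of pairs of ones in a common line or column is at most $p^3r^2\to0$. So whp every division is admissible. LCL then returns a single line or column of ones, and $d_{\LCL}=n-1$.

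Here $h=p$ and $rpW\to L$. The ones of a window can be coupled whp with a Poisson process of intensity $L$ in the unit square, a point $(x,y)$ giving the entry $(\lceil px\rceil,\lceil Wy\rceil)$. These entries lie whp in distinct columns. For a finite set $Z$ of cuts of $(0,1)$, define $g_\infty(Z)$ like $g(X)$, from the Poisson points. Then $g(X)=g_\infty(X/p)+o(1)$ uniformly in $X$, where $X/p$ is the set of cuts of $X$ divided by $p$.

The function $g_\infty$ is continuous in the positions of distinct cuts, so $\max_Xg(X)\to\sup_Zg_\infty(Z)$. By Lemma~\ref{lem:sandwich}, $d^*/m$ is whp within $O(1/K)$ of this supremum, which depends only on $K$. The suprema thus form a Cauchy sequence, and $d^*/m$ tends to its limit $\kappa_0$.

We have $\kappa_0\le4$ because $d^*\le4n$. For the lower bound, divide the lines into two equal blocks and scan the columns. (If $p$ is odd, the last line is whp empty.) The successive ones choose their line blocks independently and uniformly. So the successive column blocks contain one or two ones, independently and with equal probabilities. On average a column block has $3/2$ ones, $1/2$ neighbor pair inside it, and $9/4$ neighbor pairs with the next block. The density is whp $(11/6+o(1))n$. \qed
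\end{proof}

\begin{remark}
The parameter $c=pr^2$ is already visible in the experiments of \cite{WP}. Their Table~4 compares LCL with a greedy heuristic for $p$ from 200 to 2000. LCL wins a majority of the trials in all the settings with $c\le0.32$, and in none of those with $c\ge0.4$. We do not analyze that greedy heuristic here.
\end{remark}

\section{Conclusion}

We studied MMC on $p\times p$ matrices with independent entries and $p^2r\to\infty$. In this model the optimum has three phases, and LCL is whp a constant-factor approximation for every $r$. LCL is not asymptotically optimal in either sparse phase. The signature algorithm is asymptotically optimal whenever $pr^2$ tends to 0 or to infinity, although its running time is a polynomial of high degree.

The case where $pr^2$ tends to a positive constant remains open. There $h$ and $w$ have the same order, and the lines carry as many choices as the columns. We do not know whether $d^*/p$ converges in that range, or whether a polynomial algorithm can reach a ratio tending to 1. It would also be useful to compute $\kappa_0$ and $\kappa_1$ accurately.

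\end{document}
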